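# DIMENSION-DEPENDENT MINIMAX RATES IN GENERALIZED ADDITIVE MODELS WITH ERRORS IN VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exactly observed covariates, a component of a generalized additive model can be estimated at the univariate rate for every number $d$ of covariates. We show that under measurement error the optimal rate can depend on both $d$ and the link. The errors are independent, with known ordinary smooth laws of orders $\beta_1,\dots,\beta_d$ and regular tails. The components and the unknown design density have $s$ square integrable derivatives. If the inverse link is smooth and not a polynomial, the minimax $L_2$ rate for the $j$th component of the best additive approximation is $n^{-r_j}$, where $r_j$ is the minimum of $s|S|/(2s+1+2\sum_{l\in S}\beta_l)$ over all sets $S\ni j$ of covariates. The dependence on $d$ persists when the model is correctly specified. Let $\beta_2=\dots=\beta_d=\beta>s+\beta_1+1/2$. For the logit, probit, complementary log-log and log links, the optimal exponent for the first component exceeds $s/(2\beta)$ for every $d$ and tends to this value as $d\to\infty$. For the identity link it stays bounded away from this value. The proof of the limit uses Dyson's lemma from Diophantine approximation.

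## 1. Introduction

A generalized additive model describes the regression function $m(\mathbf x)=E(Y|\mathbf X=\mathbf x)$ by

$$g(m(\mathbf x))=\eta_0+\eta_1(x_1)+\dots+\eta_d(x_d),\tag{1}$$

where $g$ is a known link. Its main theoretical justification is the dimensionality reduction principle of Stone [14]: the components are estimable at the one-dimensional rate, and so are those of the best additive approximation when (1) fails. We ask what remains of this principle when the data are $n$ independent copies of $(\mathbf W,Y)$, where $\mathbf W=\mathbf X+\mathbf U$ and $\mathbf U$ is a measurement error.

Without errors, the link has no effect on the rates. Mammen, Linton and Nielsen [11] proved the oracle property of smooth backfitting for the identity link. Horowitz and Mammen [7] and Yu, Park and Mammen [17] obtained oracle estimators for general links. The smoothed quasilikelihood equations of [17] do show a structural difference. For the identity link they involve only two-dimensional marginals of the design, while for the logit link they involve its full joint density. Smoothing this density is harmless because the equations integrate it. Deconvolving it is more costly, since the degrees of ill-posedness add up over the coordinates.

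For one covariate with an ordinary smooth error of order $\beta$, Fan and Truong [4] found the optimal rate $n^{-s/(2s+1+2\beta)}$. The closest work to ours is by Han and Park [6], who treated the identity link. Their smooth backfitting estimator attains the univariate rate when $\beta$ is below a threshold. Above it they obtain a slower rate, which is still much faster than that of multivariate deconvolution. We know of no earlier minimax theory for the components of (1) with a nonlinear link and errors in variables.

In this paper, the errors are independent and have known ordinary smooth laws of orders $\beta_l$. The components and the design density have smoothness $s$. Precise conditions, including a tail condition on the errors for the lower bounds, are in Section 3. Write $\mu=g^{-1}$, $\beta(S)=\sum_{l\in S}\beta_l$ and

$$r_j(\ell)=\min_{S\ni j,\ |S|\le \ell}\ \frac{s|S|}{2s+1+2\beta(S)},\qquad r_j=r_j(d),\tag{2}$$

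where $S\subset\{1,\dots,d\}$. Our first result is that, for every smooth nonpolynomial $\mu$, the minimax rate for the $j$th component of the best additive approximation is exactly $n^{-r_j}$. For example, let $s=1$, let $X_1$ be observed exactly and let the other covariates have Laplace errors. Then $r_1=d/(4d-1)$, so each additional covariate lowers the exponent. If $\mu$ is a polynomial of degree $D$, the exponent $r_j(D+2)$ is attainable however large $d$ is.

Formula (2) has a simple explanation. Suppose that the components in $S\setminus\{j\}$ oscillate with frequency $N$ and amplitude $N^{-s}$. The link creates the product of these oscillations. A ripple of amplitude $N^{-s}$ in the design density, oscillating in all coordinates of $S$, then moves the $j$th score by $N^{-s|S|}$. In the data, this ripple is damped by $N^{-\beta(S)}$.

The laws in this argument violate (1) slightly, and this matters. Under (1), further estimating equations are available, and we show that they can give faster rates. Our second main result is that they do not remove the effect of the dimension. For the logit, probit, complementary log-log and log links, with $\beta_2=\dots=\beta_d=\beta>s+\beta_1+1/2$, the optimal exponent under (1) has the same limit $s/(2\beta)$ as $r_1$. The least favorable components oscillate on many widely separated scales. Their construction reduces to a rank property of a weighted inclusion matrix, which we derive from the version of Dyson's lemma due to Esnault and Viehweg [3]. We do not determine the exponent under (1) for every finite $d$.

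Other related work includes Lee, Han and Park [10] on partially linear additive models with errors in variables. Han, Müller and Park [5] and Jeon and Van Bever [9] treat errors that vanish asymptotically. Bissantz, Dette and Hildebrandt [1] study additive inverse regression, where the convolution acts on the regression function.

Section 2 introduces the estimator, and Section 3 states the results. The proofs are in Section 4.

## 2. Estimation with deconvolved scores

### 2.1. The target and the score

Let $I=[0,1]$, let $d\ge2$, and let $s\ge1$ be an integer. We write $\|\cdot\|$ for Lebesgue $L_2$ norms and $p$ for the density of $\mathbf X$ on $I^d$. Let $\mathcal H\subset L_2(I^d)$ consist of the functions $f=f_0+\sum_jf_j(x_j)$ with $\int f_j=0$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. Put

$$\mathcal C=\{\eta\in\mathcal H:\ |\eta_0|\le L,\ \|\eta_j\|_{H^s(I)}\le L,\ 1\le j\le d\}.$$

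The best additive approximation $\eta^*$ is defined by

$$\Pi[(m-\mu(\eta^*))p]=0.\tag{3}$$

It maximizes the expected quasilikelihood of [17] with variance function $1/g'$. Since $\mu$ will be strictly increasing, (3) has at most one solution in $\mathcal C$. Under (1), $\eta^*=g(m)$.

For a positive weight $T_\eta$, consider the score

$$F(\eta)=\Pi[T_\eta(m-\mu(\eta))p].$$

We take $T_\eta\equiv1$, except in the second part of Theorem 2, where (1) is assumed. There we split $\eta=\eta^a+\eta^b$, with $\eta^a$ the sum of the first $\lceil d/2\rceil$ components, and take

$$T_\eta=e^{-\eta^a}+e^{\eta^b}\quad\text{(logit link)},\qquad T_\eta=e^{-\eta^a}\quad\text{(log link)}.\tag{4}$$

In both cases $T_\eta\mu(\eta)=e^{\eta^b}$. Related exponential weights were used by Huang and Wang [8] in parametric logistic regression.

Let $D$ be such that $T_\eta$ and $T_\eta\mu(\eta)$ are sums of functions of at most $D$ coordinates. One can always take $D=d$. For polynomial $\mu$ one can take $D=\deg\mu$, and for (4) one can take $D=\lceil d/2\rceil$. Put

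$$\epsilon_j=n^{-r_j(D+2)},\qquad \epsilon_*=\min_j\epsilon_j.$$

In all these cases,

$$F(\eta)=-\Pi[\varpi(\eta-\eta^*)],\qquad \varpi=pT_\eta\int_0^1\mu'(\eta^*+u(\eta-\eta^*))\,du.\tag{5}$$

Under the assumptions of Section 3, $0<c_0\le\varpi\le c_1$ for $\eta\in\mathcal C$, with known constants $c_0<c_1$.

### 2.2. Deconvolution of the score

Fix an integer $M>1+\max(s,\beta_1,\dots,\beta_d)$. Let $e_1\equiv1,e_2,\dots$ be the orthonormal eigenfunctions of the form $\int (f^{(M)})^2$ on $H^M(I)$, in increasing order of the eigenvalues. One plus the $k$th eigenvalue is of order $k^{2M}$; see [16]. By interpolation, the norm

$$\|f\|_r^2=\sum_kk^{2r}\langle f,e_k\rangle^2$$

is equivalent to that of $H^r(I)$ for $0\le r\le M$. We also use it for $r=-s$. Let $P_N$ be the projection onto the span of $e_1,\dots,e_N$, with $P_0=0$.

Let $\varphi_l$ be the characteristic function of $U_l$. For $f\in H^{\beta_l}(I)$, apply a bounded linear extension to $\mathbb R$, divide the Fourier transform by $\varphi_l$, and invert. Under A4 below this defines a bounded map into $L_2(\mathbb R)$. Let $\mathcal D$ be the tensor product of these $d$ maps. If $G$ has coefficients $G_{\mathbf k}$ in the product basis and $Z\in\{1,Y\}$, then A1, A2 and A4 give

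$$E[Z\,\mathcal DG(\mathbf W)]=E[ZG(\mathbf X)],\qquad E[(Z\,\mathcal DG(\mathbf W))^2]\le C\sum_{\mathbf k}G_{\mathbf k}^2\prod_lk_l^{2\beta_l}.\tag{6}$$

This is the corrected score principle of Nakamura [12]. The sum in (6) may diverge for the functions we need, so we truncate it to a variant of a hyperbolic cross [2].

Fix $j$. Write $\mathbf k=(k_j,\kappa)$ with $\kappa=(k_l)_{l\ne j}$, and let $|\cdot|$ denote the largest entry of a multi-index. Expand $G(\mathbf x)=\sum_\kappa G_\kappa(x_j)e_\kappa(\mathbf x_{-j})$, where $e_\kappa=\bigotimes_{l\neq j}e_{k_l}$. Define

$$\psi(\mathbf k)=k_j|\mathbf k|^{2s}\prod_lk_l^{2\beta_l},\qquad N_\kappa=\max\{a\ge1:\psi(a,\kappa)\le n\},$$

with $N_\kappa=0$ if there is no such integer. We estimate

$$A_j[Z,G](x_j)=\int G(\mathbf x)E(Z|\mathbf X=\mathbf x)p(\mathbf x)\,d\mathbf x_{-j}$$

by the finite sum

$$\widehat A_j[Z,G]=\sum_\kappa\sum_{a\le N_\kappa}\mathbb P'\Big\{Z\,\mathcal D\big((e_aP_{N_\kappa}G_\kappa)\otimes e_\kappa\big)(\mathbf W)\Big\}\,e_a,$$

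where $\mathbb P'$ is the average over a batch of observations. The $j$th component of $\widehat F(\eta)\in\mathcal H$ is the centered version of $\widehat A_j[Y,T_\eta]-\widehat A_j[1,T_\eta\mu(\eta)]$. Its constant term is the integral of this difference for $j=1$.

### 2.3. Iterative algorithm

For $f\in\mathcal H$, let $|f|_s^2=\sum_j\|f_j^{(s)}\|^2$, and define Hilbert norms by

$$\|f\|_+^2=\|f\|^2+\lambda^2|f|_s^2,\qquad \|f\|_-=\sup\{\langle f,h\rangle:h\in\mathcal H,\ \|h\|_+\le1\},$$

$$\|f\|_*^2=\|f\|_-^2+\theta^2\sum_j(\epsilon_*/\epsilon_j)^2\|f_j\|^2.$$

The small constants $\lambda,\theta>0$ are chosen in Lemma 4. Note that $\|f\|_-^2\asymp f_0^2+\sum_j\|f_j\|_{-s}^2$.

Let $R=\lceil\log^2n\rceil$, and take disjoint batches of sizes $n_i=\lfloor n/(2(R+1-i)^2)\rfloor$, $1\le i\le R$. Starting from any fixed $\widehat\eta^{(0)}\in\mathcal C$, put

$$\widehat\eta^{(i)}=\operatorname*{argmin}_{\eta\in\mathcal C}\big\|\eta-\widehat\eta^{(i-1)}-c_1^{-1}\widehat F(\widehat\eta^{(i-1)})\big\|_*,\tag{7}$$

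where $\widehat F$ uses the $i$th batch. The estimator is $\widehat\eta=\widehat\eta^{(R)}$.

## 3. Asymptotic properties

**Assumptions.**

A1. $1/L\le p\le L$ on $I^d$, and $\|p\|_{H^s(I^d)}\le L$.

A2. $\mu\in C^\infty(\mathbb R)$, $\mu'>0$, and $E(Y^2|\mathbf X)\le L$.

A3. Equation (3) has a solution $\eta^*\in\mathcal C$.

A4. $U_1,\dots,U_d$ and $(\mathbf X,Y)$ are independent. The laws of the $U_l$ are known, and $|\varphi_l(\omega)|\ge c(1+|\omega|)^{-\beta_l}$ with $\beta_l\ge0$.

A5. If $\beta_l>0$, then $|\varphi_l(\omega)|\le C(1+|\omega|)^{-\beta_l}$ and $U_l$ has a density $f_l$ that is positive on $\mathbb R$. Outside a bounded set, $f_l$ is smooth and $|f_l^{(i)}|\le Cf_l$ for $i\le\lceil\beta_l\rceil$.

An exactly observed covariate has $\beta_l=0$. Conditions A4 and A5 hold for the symmetric gamma laws $\varphi_l(\omega)=(1+\omega^2)^{-\beta_l/2}$, which include the Laplace law.

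Let $\mathcal P$ be the class of laws of $(\mathbf X,Y)$ satisfying A1–A3, and let $\mathcal P_0$ be the subclass satisfying (1). For a class $\mathcal Q$, put

$$\mathcal R_{n,j}(\mathcal Q)=\inf_{\widetilde\eta_j}\sup_{\mathcal Q}E\|\widetilde\eta_j-\eta_j^*\|^2.$$

In all theorems, A1–A5 hold, $L$ is a sufficiently large constant, and $n\to\infty$ with $d$ fixed. Constants may depend on $d$. The upper bounds are attained by (7) and do not need A5.

**Theorem 1 (Best additive approximation).** *If $\mu$ is not a polynomial, then for every $j$,*

$$\mathcal R_{n,j}(\mathcal P)\asymp n^{-2r_j}.$$

*If $\mu$ is a polynomial of degree $D$, then $cn^{-2r_j(D+1)}\le\mathcal R_{n,j}(\mathcal P)\le Cn^{-2r_j(D+2)}$.*

**Theorem 2 (Correct model).** *For every link,*

$$cn^{-2r_j(2)}\le\mathcal R_{n,j}(\mathcal P_0)\le\mathcal R_{n,j}(\mathcal P)\le Cn^{-2r_j}.$$

*For the logit and log links, $\mathcal R_{n,j}(\mathcal P_0)\le Cn^{-2r_j(\lceil d/2\rceil+2)}$.*

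The number $s/r_j(\ell)$ is the largest average of $2s+1+2\beta_j$ and at most $\ell-1$ of the numbers $2\beta_l$, $l\ne j$. Hence, for every link and for both classes, the univariate rate $n^{-s/(2s+1+2\beta_j)}$ is attainable if and only if $\beta_l\le s+\beta_j+1/2$ for all $l$. The next theorem describes what happens beyond this threshold.

**Theorem 3 (Correct model with many covariates).** *Let $\beta_2=\dots=\beta_d=\beta>s+\beta_1+1/2$, and let $\varrho_d$ be the supremum of all $\varrho$ with $\mathcal R_{n,1}(\mathcal P_0)=O(n^{-2\varrho})$. For the logit, probit, complementary log-log and log links,*

$$\varrho_d>\frac{s}{2\beta}\quad\text{for every }d,\qquad \lim_{d\to\infty}\varrho_d=\frac s{2\beta}.$$

*For the identity link, $\varrho_d\ge 3s/(2s+1+2\beta_1+4\beta)>s/(2\beta)$ for every $d$.*

**Remark 1.** All lower bounds remain true if the intercept and the other components are known. Thus, for nonpolynomial $\mu$, the estimator attains the oracle rate over $\mathcal P$, but the oracle rate itself can depend on $d$.

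**Remark 2.** The lower bounds use responses with two values, which may be taken to be 0 and 1 when $0<\mu<1$. They therefore apply to binary regression. For the log link only the conditional mean is modeled, as in [17]. We make no claim for a fully specified Poisson likelihood.

**Remark 3.** In the setting of Theorem 3, $r_1(\ell)$ is strictly decreasing for $\ell\le d$. By Theorem 2, for the logit and log links and $d\ge6$, estimation over $\mathcal P_0$ is then polynomially faster than over $\mathcal P$. Theorem 3 shows that the gain in the exponent vanishes as $d$ grows.

## 4. Proofs and technical details

### 4.1. Upper bounds

Fix $j$, and write $\langle\kappa\rangle=\prod_{l\ne j}k_l$.

**Lemma 1.** (a) *$\|fh\|_r\le C\|f\|_s\|h\|_r$ for $r\in\{-s,0,s\}$, and $\|fh\|_{-s}\le C\|f\|\|h\|$.*

(b) *For $\sigma\in\{0,s\}$, $0\le\beta\le M-1$ and $N\geq1$,*

$$\sum_{a\le N}a^{-2\sigma}\|e_aP_Nf\|_\beta^2\le C\|f\|_s^2\sum_{a\le N}a^{2\beta-2\sigma}.$$

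(c) *Let $\eta\in\mathcal C$. For $G=T_\eta$ and $G=T_\eta\mu(\eta)$, we have $\sum_\kappa\langle\kappa\rangle^{2s}\|G_\kappa\|_s^2\le C$. The derivatives of $\varpi$ and $\mu(\eta)p$ of order at most $s$ in any one variable have $L_2$ norm at most $C$.*

*Proof.* Part (a) follows by duality from the facts that $H^s(I)$ is an algebra and embeds in $L_\infty$.

For (b), a function $v$ in the span of $e_1,\dots,e_A$ satisfies

$$\sup|v^{(i)}|^2\le C\|v\|_i\|v\|_{i+1}\le CA^{2i+1}\|v\|^2,\qquad i\le M-1.$$

Hence $\sum_{a\le A}e_a^{(i)}(x)^2\le CA^{2i+1}$. The Leibniz rule gives

$$\sum_{a\le A}\|e_af\|_\beta^2\le CA\sum_k(A+k)^{2\beta}\langle f,e_k\rangle^2\tag{8}$$

for $\beta=0$ and $\beta=M-1$. Interpolation between weighted $\ell_2$ spaces extends (8) to the intermediate values.

Applying (8) to $P_Nf$ with $A=N$ settles the case $\sigma=0$. For $\sigma=s$, sum (8) over dyadic blocks. This gives the bound

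$$C\|f\|_s^2\sum_{2^i\le N}2^{i(1-2s)}\big(2^{2i\beta}+N^{2(\beta-s)_+}\big).$$

It has the required size, because $N^{2(\beta-s)_+}$ is the first or the last term of $\sum_{a\le N}a^{2\beta-2s}$.

For (c), take a mixed derivative of $G$ of order at most $s$ in each variable. It is a finite sum of bounded functions multiplied by $\prod_{l\in S}\eta_l^{(s)}(x_l)$ for various sets $S$, because the lower derivatives of the $\eta_l$ are bounded. Hence $G$ is bounded in $H^s(I)^{\otimes d}$, which is the first claim. For the second, apply the Leibniz rule. The factor multiplying $p$ has bounded derivatives of order less than $s$. Its $s$th derivative is square integrable and is multiplied by the bounded function $p$. $\square$

Put $\omega_\sigma(\mathbf k)=k_j^{-\sigma}(|\mathbf k|\langle\kappa\rangle)^{-s}$. In the next two lemmas, let $r=r_j(D+2)$ if $\sigma=0$ and $r=\max_ir_i(D+2)$ if $\sigma=s$. In both cases $r<1/2$.

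**Lemma 2.** *If at most $D$ entries of $\kappa$ exceed 1, then $\omega_\sigma(\mathbf k)\le\psi(\mathbf k)^{-r}$.*

*Proof.* Fix $i$. For $0\le u<\log|\mathbf k|$, let $S_u=\{i\}\cup\{l:\log k_l>u\}$. Then $|S_u|\le D+2$, so

$$s|S_u|\ge r_i(D+2)\,(2s+1+2\beta(S_u)).$$

Integrating over $u$ and exponentiating yields

$$\Big(|\mathbf k|\prod_{l\ne i}k_l\Big)^s\ge\Big(|\mathbf k|^{2s+1}\prod_lk_l^{2\beta_l}\Big)^{r_i(D+2)}\ge\psi(\mathbf k)^{r_i(D+2)}.$$

The left side equals $1/\omega_0(\mathbf k)$ for $i=j$, and is at most $1/\omega_s(\mathbf k)$ for every $i$. $\square$

**Lemma 3.** *For fixed $\eta\in\mathcal C$ and a batch of size $n'\le n$, the error $\xi=\widehat F(\eta)-F(\eta)$ satisfies $E\|\xi\|_*^2\le C(n/n')\epsilon_*^2$.*

*Proof.* Let $(Z,G)$ be $(Y,T_\eta)$ or $(1,T_\eta\mu(\eta))$. It suffices to show, for each $j$ and $\sigma\in\{0,s\}$, that

$$E\|\widehat A_j-A_j\|_{-\sigma}^2\le C(n/n')n^{-2r}.$$

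All sums below run over those $\kappa$ with $G_\kappa\ne0$. Since $e_1\equiv1$, Lemma 2 applies to them.

Let $h(\mathbf x)=E(Z|\mathbf X=\mathbf x)p(\mathbf x)$, which is bounded, and put

$$\gamma_\kappa=\langle\kappa\rangle^s\|G_\kappa\|_s,\qquad \pi_\kappa=\|h_\kappa\|_s+|\kappa|^s\|h_\kappa\|.$$

Lemma 1(c) gives $\sum\gamma_\kappa^2\le C$. We also have $\sum\pi_\kappa^2\le C$. For $Z=1$ this follows from A1, and for $Z=Y$ under (1) it follows from Lemma 1(c). In the remaining case $(Z,G)=(Y,1)$, only $\kappa=(1,\dots,1)$ occurs. Then $h_\kappa=\int\mu(\eta^*)p\,d\mathbf x_{-j}$ by (3), and Lemma 1(c) applies again.

By Parseval's identity $A_j=\sum_\kappa G_\kappa h_\kappa$, so the bias is

$$A_j-E\widehat A_j=\sum_\kappa(1-P_{N_\kappa})(h_\kappa P_{N_\kappa}G_\kappa)+\sum_\kappa h_\kappa(1-P_{N_\kappa})G_\kappa.\tag{9}$$

Let $a_\kappa=N_\kappa+1$. Since $\psi(a_\kappa,\kappa)>n$, Lemma 2 gives $\omega_\sigma(a_\kappa,\kappa)\le n^{-r}$. By Lemma 1(a), the $\|\cdot\|_{-\sigma}$ norm of a term of the first sum is at most

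$$Ca_\kappa^{-\sigma}\|G_\kappa\|_s\min\{a_\kappa^{-s}\|h_\kappa\|_s,\|h_\kappa\|\}\le C\omega_\sigma(a_\kappa,\kappa)\gamma_\kappa\pi_\kappa.\tag{10}$$

For $\sigma=s$, the same bound holds for the terms of the second sum, by the two inequalities in Lemma 1(a). For $\sigma=0$, the right side of (10) bounds those terms of the second sum that have $|\kappa|>a_\kappa$. The remaining terms add up to $\int hG'\,d\mathbf x_{-j}$, where

$$G'=\sum_{|\kappa|\le a_\kappa}\big((1-P_{N_\kappa})G_\kappa\big)\otimes e_\kappa,\qquad \|G'\|^2\le\sum_\kappa\omega_0(a_\kappa,\kappa)^2\gamma_\kappa^2.$$

Since $h$ is bounded and $\sum\gamma_\kappa\pi_\kappa\le C$, the norm of (9) is at most $Cn^{-r}$.

By (6) and Lemma 1(b), the variance is at most

$$\frac C{n'}\sum_\kappa\|G_\kappa\|_s^2\prod_{l\ne j}k_l^{2\beta_l}\sum_{a\le N_\kappa}a^{2\beta_j-2\sigma}=\frac C{n'}\sum_\kappa\gamma_\kappa^2\sum_{a\le N_\kappa}\frac{\psi(a,\kappa)\,\omega_\sigma(a,\kappa)^2}{a}.$$

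Since $\psi(a,\kappa)/a$ is nondecreasing, $\psi(a,\kappa)\le na/N_\kappa$ for $a\le N_\kappa$. By Lemma 2, the inner sum is at most $n^{1-2r}\sum_{a\le N_\kappa}a^{-1}(a/N_\kappa)^{1-2r}\le Cn^{1-2r}$. $\square$

**Lemma 4.** *There are $\lambda,\theta>0$ and $\bar\rho<1$ such that $Bf=\Pi[(1-\varpi/c_1)f]$ satisfies $\|Bf\|_*\le\bar\rho\|f\|_*$ on $\mathcal H$. These constants do not depend on $n$, on the law in $\mathcal P$, or on $\eta\in\mathcal C$.*

*Proof.* Let $v=1-\varpi/c_1$ and $\rho=1-c_0/c_1$. Then $0\le v\le\rho$, so $B$ is self-adjoint on $\mathcal H$ and $\|Bf\|\le\rho\|f\|$. The component $(Bf)_j$ is the centered version of $v_jf_j+h_j$, where

$$v_j=\int v\,d\mathbf x_{-j},\qquad h_j=\int v\Big(f_0+\sum_{l\ne j}f_l\Big)d\mathbf x_{-j}.$$

Lemma 1(c), applied in $x_j$, gives $\|h_j^{(s)}\|\le C\|f\|$. Applied in $x_l$, $l\ne j$, it gives $\|h_j\|\le C(|f_0|+\sum_l\|f_l\|_{-s})$. Moreover,

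$$\|(v_jf_j)^{(s)}\|\le\rho\|f_j^{(s)}\|+C\max_{i<s}\sup|f_j^{(i)}|.$$

The embedding $H^s\subset C^{s-1}$ is compact. Hence, for any $\delta>0$, the last term is at most $\delta\|f_j^{(s)}\|+C_\delta\|f_j\|$. With $\rho_1=(1+\rho)/2$ we obtain an inequality of Doeblin–Fortet type,

$$|Bf|_s\le\rho_1|f|_s+C\|f\|.$$

Thus $\|Bf\|_+\le\rho_2\|f\|_+$, where $\rho_2=\rho_1+C\lambda<1$ for small $\lambda$. By self-adjointness, $\|Bf\|_-\le\rho_2\|f\|_-$. We also have $\|(Bf)_j\|\le\rho\|f_j\|+C\|f\|_-$. Since $\epsilon_*/\epsilon_j\le1$, these bounds give $\|Bf\|_*\le(\rho_2+C\theta)\|f\|_*$. Take $\theta$ small. $\square$

**Proof of the upper bounds in Theorems 1 and 2.** The projection in (7) is nonexpansive and fixes $\eta^*$. Let $a_i^2=E\|\widehat\eta^{(i)}-\eta^*\|_*^2$. By (5), Lemmas 3 and 4, and the independence of the batches,

$$a_i\le\bar\rho a_{i-1}+C(R+1-i)\epsilon_*.$$

Therefore $a_R\le C\bar\rho^R+C\epsilon_*\sum_{k\ge1}k\bar\rho^{k-1}\le C\epsilon_*$. The definition of $\|\cdot\|_*$ gives $E\|\widehat\eta_j-\eta_j^*\|^2\le C\epsilon_j^2$. The three choices of $D$ in Section 2.1 give the stated bounds. $\square$

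### 4.2. A testing lemma and the lower bound in Theorem 1

From now on $j=1$. Fix $u_0$ and numbers $y_0<\mu(u_0)<y_1$. We take $L\ge\max(2,|u_0|+1,y_0^2,y_1^2)$.

Let $\chi\not\equiv0$ be smooth, supported in $(0,1)$, and orthogonal to the polynomials of degree less than $M$. Scale it so that $\|\chi\|_{H^s}\le1$, and extend it periodically.

In the first coordinate we use Prouhet's sign pattern. Define $\sigma_i=\pm1$ by $\sum_{0\le i<2^M}\sigma_iv^i=\prod_{0\le k<M}(1-v^{2^k})$. Then $\sum_i\sigma_ii^k=0$ for $0\le k<M$. Take a nonzero smooth $\vartheta:\mathbb R\to[0,1]$ supported in $(0,1)$. For $\tau\in\{+,-\}^N$, put

$$\vartheta^\pm(y)=\sum_{i:\,\sigma_i=\pm1}\vartheta(2^My-i),\qquad z_\tau(x_1)=\sum_{a=1}^N\vartheta^{\tau_a}(Nx_1-a+1).$$

For every bounded measurable $f$,

$$f(\vartheta^+(y))-f(\vartheta^-(y))=\sum_i\sigma_i\{f(\vartheta(2^My-i))-f(0)\}.\tag{11}$$

This function is orthogonal to the polynomials of degree less than $M$. In particular, the distribution of $z_\tau$ under Lebesgue measure does not depend on $\tau$.

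Given $\Omega\subset\{2,\dots,d\}$ and positive integers $K_l\le N$, let

$$\eta_\tau(\mathbf x)=u_0+\varepsilon z_\tau(x_1)+\sum_{l\in\Omega}b_l\chi(K_lx_l),\qquad b_l=K_l^{-s}.\tag{12}$$

If $\varepsilon\le cN^{-s}$ with $c$ small, then $\eta_\tau\in\mathcal C$. Only its first component depends on $\tau$.

We say that a function *oscillates in* $A\subset\Omega$ if, for each $l\in A$ and all values of the other variables, it is orthogonal in $x_l$ to the polynomials of degree less than $M$ on every interval $[(i-1)/K_l,i/K_l]$.

**Lemma 5.** *Let*

$$p_\tau=1+\Delta_1(z_\tau(x_1),\mathbf x_{-1}),\qquad q_\tau=q^0(\mathbf x_{-1})+\Delta_2(z_\tau(x_1),\mathbf x_{-1}).$$

*Suppose that the $p_\tau$ are densities and that $p_\tau\to1$ and $q_\tau\to\mu(u_0)$ uniformly. Consider the laws with design density $p_\tau$, $Y\in\{y_0,y_1\}$ and $m=q_\tau/p_\tau$, and suppose that their targets are the $\eta_\tau$. Suppose that $\Delta_i=\sum_{A\subset\Omega}\Delta_{i,A}$, where $\Delta_{i,A}$ oscillates in $A$ and*

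$$\sup|\Delta_{i,A}|\prod_{l\in A}K_l^{-\beta_l}\le\delta.$$

*If $n\delta^2\le CN^{1+2\beta_1}$, then the minimax risk for the first component over these laws is at least $c\varepsilon^2$.*

*Proof.* Let $\nu_l$ be the law of $W_l$ when $X_l$ is uniform, and put $\mathcal K_lh(x)=Eh(x+U_l)$. This operator is a contraction from $L_2(\nu_l)$ to $L_2(I)$. We claim that it is bounded into $H^{\beta_l}(I)$.

For $\beta_l>0$, split $h$ into its parts inside and outside a large interval. On the interval, the density of $\nu_l$ is bounded below, so the bound on $\varphi_l$ in A5 handles the first part. Outside it, A5 gives $|f_l^{(i)}(w-x)|\le C\int_0^1f_l(w-x')\,dx'$ for $x\in I$ and $i\le\lceil\beta_l\rceil$. The corresponding derivatives of the image of the second part are thus bounded by $C\int|h|\,d\nu_l$. This proves the claim.

Piecewise polynomials of degree less than $M$ on a mesh $1/K$ approximate the unit ball of $H^{\beta_l}(I)$ to within $CK^{-\beta_l}$ in $L_2$. Hence the adjoint $\mathcal K_l^*$ has norm at most $CK^{-\beta_l}$ on their orthogonal complement. Put $\mathcal K=\bigotimes\mathcal K_l$ and $\nu=\bigotimes\nu_l$.

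Let $\tau$ and $\tau'$ differ in one entry, and put $\Delta=\Delta_{i,A}(z_\tau,\cdot)-\Delta_{i,A}(z_{\tau'},\cdot)$. This function is supported on a strip of width $1/N$ and oscillates in $A$. By (11), it is also orthogonal in $x_1$ to the piecewise polynomials on the mesh $1/N$. Since norms of tensor products multiply,

$$\|\mathcal K^*\Delta\|_{L_2(\nu)}\le C\delta N^{-1/2-\beta_1}.$$

The two subdensities of $(\mathbf X,Y)$ are fixed linear combinations of $p_\tau$ and $q_\tau$, and are bounded below. The subdensities of $(\mathbf W,Y)$ with respect to $\nu$ are their images under the conditional expectation $\mathcal K^*$, so they are bounded below too. The $\chi^2$ divergence between neighboring observed laws is therefore at most $C\delta^2N^{-1-2\beta_1}\le C/n$.

Each of the $N$ entries of $\tau$ changes the first component by $c\varepsilon^2/N$ in squared norm, on disjoint intervals. Assouad's lemma [15, Theorem 2.12] completes the proof. $\square$

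**Proof of the lower bound in Theorem 1.** Fix $S\ni1$ and let $k=|S|-1$, where $k\le D$ if $\mu$ is a polynomial of degree $D$. Take

$$\Omega=S\setminus\{1\},\qquad K_l=N=\lceil n^{1/(2s+1+2\beta(S))}\rceil,\qquad \varepsilon=cN^{-s|S|}.$$

We show that the risk is at least a constant times $\varepsilon^2$.

If $k=0$, apply Lemma 5 with $p_\tau=1$, $q_\tau=\mu(\eta_\tau)$, $q^0=\mu(u_0)$ and $\delta=C\varepsilon$. These laws belong to $\mathcal P_0$.

If $k\ge1$, choose $u_0$ with $\mu^{(k)}(u_0)\ne0$. Write $b=N^{-s}$ and $\chi_l=\chi(Nx_l)$, and define

$$H(u)=\int\mu\Big(u_0+u+b\sum_\Omega\chi_l\Big)d\mathbf x_{-1},\qquad h(u)=b^{-k}\int\mu\Big(u_0+u+b\sum_\Omega\chi_l\Big)\prod_\Omega\chi_l\,d\mathbf x_{-1}.$$

Since $\int\chi_l=0$, we may replace $\mu$ in the second integral by its mixed difference with increments $b\chi_l$, $l\in\Omega$. Hence $h(u)\to\mu^{(k)}(u_0+u)\|\chi\|^{2k}$ locally uniformly, together with all derivatives. Put

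$$\Delta_1(z,\mathbf x_{-1})=-\frac{H(\varepsilon z)-H(0)}{b^kh(\varepsilon z)}\prod_\Omega\chi_l,\qquad \Delta_2=0,\qquad q^0=\int\mu(\eta_\tau)p_\tau\,dx_1.$$

By (11), $q^0$ does not depend on $\tau$.

The function $q^0-\mu(\eta_\tau)p_\tau$ integrates to zero over $x_1$. It also integrates to zero over $\mathbf x_{-1}$, because $\int\mu(\eta_\tau)p_\tau\,d\mathbf x_{-1}=H(0)$ for every $x_1$. Thus $\eta_\tau$ solves (3).

The coefficient of $\prod\chi_l$ in $\Delta_1$, and its first $s$ derivatives in $z$, are $O(cN^{-s})$. Hence $p_\tau$ is a density that satisfies A1 for small $c$. Lemma 5 applies with $\delta=CN^{-s-\beta(\Omega)}$. Optimizing over $S$ proves the theorem. $\square$

### 4.3. Lower bounds under the model

Under (1), the perturbations of $p$ and of $\mu(\eta)p$ must both be hard to detect. We reduce this requirement to a matrix condition.

Give the elements of $\Omega$ weights $w_l\in(0,1]$, write $w(A)=\sum_{l\in A}w_l$, and let $0<t\le t'$. Call a set $A\subset\Omega$ *light* if $w(A)<t$, and *middle* if $t\le w(A)\le t'$. Let $\Gamma(u)$ have rows indexed by the light sets, columns indexed by the middle sets, and entries

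$$\Gamma_{AB}(u)=\mathbf 1\{A\subset B\}\,\mu^{(|B\setminus A|)}(u).$$

**Proposition 1.** *Suppose that $\beta_l=\beta\ge s$ for $l\in\Omega$, and that $\Gamma(u_0)$ has full row rank. Then $\mathcal R_{n,1}(\mathcal P_0)\ge cn^{-2s(t'+1)/\Lambda}$, where*

$$\Lambda=2s(t'+1)+1+2\beta_1+2(\beta-s)t.$$

*Proof.* In (12), take $N=\lceil n^{1/\Lambda}\rceil$, $K_l=\lceil N^{w_l}\rceil$ and $\varepsilon=cN^{-s(t'+1)}$. Then $\varepsilon$ and all the $b_l$ tend to zero.

Let $\mathcal E$ be the Banach space of $C^s$ functions of $(z,\mathbf y)\in[0,1]\times(\mathbb R/\mathbb Z)^\Omega$. At the end we substitute $z=z_\tau(x_1)$ and $y_l=K_lx_l$. Put

$$G(z,\mathbf y)=\mu\Big(u_0+\varepsilon z+\sum_\Omega b_l\chi(y_l)\Big),\qquad G^0=G(0,\cdot).$$

*Step 1: operators in one variable.* The functions $y^i$ and $y^i\chi(y)$, $0\le i<M$, are linearly independent on $I$, because $\chi$ vanishes near 0 but not identically. Choose smooth functions $\alpha_i,\zeta_i$ supported in $(0,1)$ such that, for $0\le i,k<M$,

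$$\int\alpha_iy^k\,dy=\int\zeta_i\chi y^k\,dy=\mathbf 1\{i=k\},\qquad \int\zeta_iy^k\,dy=0.$$

Define bounded operators on $\mathcal E$, acting in the variable $y_l$, by

$$V_lf=\sum_i\alpha_i(y_l)\int_0^1fy_l^i\,dy_l,\qquad Q_l=1-V_l,$$

$$\Psi_lf=\sum_i\zeta_i(y_l)\int_0^1fy_l^i\,dy_l,\qquad \Phi_lf=V_l(\chi(y_l)Q_lf).$$

Operators with different indices commute. The operators $V_l$ and $Q_l$ are complementary projections, and

$$\Psi_l=Q_l\Psi_lV_l,\qquad \Phi_l=V_l\Phi_lQ_l,\qquad \Phi_l\Psi_l=V_l.\tag{13}$$

Put $Q_A=\prod_{l\in A}Q_l\prod_{l\in\Omega\setminus A}V_l$. After the substitution, every function in $Q_A\mathcal E$ oscillates in $A$. Let $Q_{\rm light}$ and $Q_{\rm mid}$ be the sums of the $Q_A$ over the light and the middle sets. Write $\Phi_A$, $\Psi_A$ and $b_A$ for products over $l\in A$, and let $\Theta=\sum_Ab_A^{-1}Q_A$.

*Step 2: the limit of multiplication by $G$.* We claim that, in operator norm,

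$$\Theta^{-1}G\,\Theta\to\mathcal T=\sum_{E\subset\Omega}\mu^{(|E|)}(u_0)\Phi_E.\tag{14}$$

The block of the left side from $Q_B\mathcal E$ to $Q_A\mathcal E$ is $(b_A/b_B)Q_AGQ_B$. For $l\in B\setminus A$, a multiplier that does not depend on $y_l$ contributes nothing to this block, since $V_lQ_l=0$. We may therefore replace $G$ by its mixed difference with increments $b_l\chi(y_l)$, $l\in B\setminus A$. This difference equals

$$b_{B\setminus A}\prod_{l\in B\setminus A}\chi(y_l)\,\big\{\mu^{(|B\setminus A|)}(u_0)+o(1)\big\},$$

with $o(1)$ in the norm of $\mathcal E$. The remaining scalar factor is $b_{A\setminus B}$. So the block tends to zero unless $A\subset B$, in which case it tends to $\mu^{(|B\setminus A|)}(u_0)\Phi_{B\setminus A}Q_B$. This proves (14).

*Step 3: surjectivity.* We show that $Q_{\rm light}\mathcal T$ maps $Q_{\rm mid}\mathcal E$ onto $Q_{\rm light}\mathcal E$.

Write $Q_l=\Psi_l\Phi_l+(Q_l-\Psi_l\Phi_l)$. By (13), $\Phi_l$ annihilates the range of the second summand. Expanding $Q_A$, we see that every element of $Q_A\mathcal E$ is a sum of terms $\Psi_{A\setminus A_0}f$, where $A_0\subset A$, $f\in Q_{A_0}\mathcal E$ and $\Phi_lf=0$ for all $l$.

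Fix such $A_0$ and $f$, and put $f_B=\Psi_{B\setminus A_0}f\in Q_B\mathcal E$ for $B\supset A_0$. Then $\Phi_lf_B=f_{B\setminus\{l\}}$ for $l\in B\setminus A_0$, and $\Phi_lf_B=0$ otherwise. For a middle set $B\supset A_0$ it follows that

$$Q_{\rm light}\mathcal Tf_B=\sum_{A\supset A_0,\ A\text{ light}}\Gamma_{AB}(u_0)f_A.$$

The rows of $\Gamma(u_0)$ with $A\supset A_0$ are linearly independent, and they vanish outside the columns $B\supset A_0$. Hence every $f_A$ with $A$ light is in the range. This proves surjectivity.

*Step 4: the hypotheses.* By the open mapping theorem, preimages in Step 3 can be chosen with norm at most a constant times the norm of the image. By (14) and a geometric series, the same holds for $Q_{\rm light}\Theta^{-1}G\,\Theta$, uniformly for large $n$. Also $\Theta^{-1}(G-G^0)=O(\varepsilon)$ in $\mathcal E$. Thus there is $f\in Q_{\rm mid}\mathcal E$ of norm $O(\varepsilon)$ such that

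$$f'=\Theta^{-1}(G-G^0)+\Theta^{-1}G\,\Theta f$$

has norm $O(\varepsilon)$ and satisfies $Q_{\rm light}f'=0$.

Take $\Delta_1=\Theta f$, $\Delta_2=\Theta f'$ and $q^0=G^0$. Then $q_\tau=\mu(\eta_\tau)p_\tau$, so (1) holds exactly. Since middle sets are nonempty, $\int p_\tau=1$. The norm of $\Delta_1$ in $\mathcal E$ is $O(\varepsilon N^{st'})=O(cN^{-s})$. As $K_l\le N$, condition A1 holds for small $c$.

Both $\Delta_1$ and $\Delta_2$ are sums, over sets with $w(A)\ge t$, of terms of size $O(\varepsilon/b_A)$ that oscillate in $A$. Since $\beta\ge s$, we may take $\delta=C\varepsilon N^{-(\beta-s)t}$ in Lemma 5. The choice of $N$ gives $n\delta^2\le CN^{1+2\beta_1}$, and the proposition follows. $\square$

**Proof of the lower bound in Theorem 2.** The set $S=\{1\}$ was treated in Section 4.2. A set $S=\{1,l\}$ gives a smaller exponent only if $\beta_l>s$. In that case, apply Proposition 1 with $\Omega=\{l\}$ and $w_l=t=t'=1$. The matrix $\Gamma(u_0)$ is then the positive number $\mu'(u_0)$. $\square$

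### 4.4. Weighted inclusion matrices and the proof of Theorem 3

It remains to make Proposition 1 applicable with $t'/t$ close to one. We use the case of four points in Theorem 0.4 of [3].

**Proposition 2 (Dyson's lemma; Esnault and Viehweg).** *Let $m_1\ge\dots\ge m_J\ge1$ be integers, let $a_1,\dots,a_J>0$, and take four points of $\mathbb C^J$, no two of which agree in any coordinate. Let $f\ne0$ be a polynomial of degree at most $m_i$ in the $i$th variable. Suppose that its Taylor expansion at the $k$th point contains only multi-indices $\alpha$ with $\sum_ia_i\alpha_i\ge t_k$. Then*

$$\sum_{k=1}^4\operatorname{vol}\Big\{\xi\in[0,1]^J:\sum_ia_im_i\xi_i\le t_k\Big\}\le\prod_{i=1}^J\Big(1+2\sum_{i'>i}\frac{m_{i'}}{m_i}\Big).$$

A Möbius transformation in each variable shows that one of the points may be $(\infty,\dots,\infty)$. The expansion there is that of $\prod_iu_i^{m_i}f(1/u_1,\dots,1/u_J)$ at zero.

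**Lemma 6.** *Let $J\ge16$ be an integer, $t=J/2-\sqrt J-2$ and $t'=J/2+\sqrt J+2$. There is a finite set $\Omega$ with weights in $(0,1]$ such that the matrix $(\mathbf 1\{A\subset B\})$, with $A$ light and $B$ middle, has full row rank.*

*Proof.* Let $\Omega$ consist of $J$ groups, where the $i$th group has $d_i=R^{J+1-i}$ elements of weight $1/d_i$. Here $R$ is a large integer. Below, $o(1)$ refers to $R\to\infty$ with $J$ fixed.

*Step 1: reduction to interpolation.* Identify subsets of $\Omega$ with multilinear monomials, and let $\partial$ be the sum of all partial derivatives. The inclusion matrix is a block of the matrix of $e^\partial$.

We use the standard $\mathfrak{sl}_2$ decomposition of the Boolean lattice; see [13]. The multilinear polynomials in $d_i$ variables split into graded $\partial$-invariant subspaces. Each is isomorphic to the polynomials in one variable $u_i$ of degree at most some $m_i\le d_i$. Under this isomorphism $\partial$ becomes $\partial/\partial u_i$, and $u_i^a$ has degree $a+(d_i-m_i)/2$.

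It therefore suffices to treat each space $\mathcal V$ of polynomials in $u_1,\dots,u_J$ with degrees at most $m_1,\dots,m_J$, where $0\le m_i\le d_i$. In this space $e^\partial$ is translation by $(1,\dots,1)$, and $u^\alpha$ has weight $J/2+x(\alpha)$, where

$$x(\alpha)=\sum_i(\alpha_i-m_i/2)/d_i.$$

For $\zeta\in\mathbb R$, let $v_\zeta(f)$ be the least value of $x(\alpha)$ in the Taylor expansion of $f$ at $(\zeta,\dots,\zeta)$. Let $v_\infty(f)$ be the least value of $-x(\alpha)$ over the monomials of $f$. For $f=0$ these are $+\infty$. We must find, for each $\alpha$ with $x(\alpha)<-\sqrt J-2$, some $h\in\mathcal V$ with

$$v_0(h-u^\alpha),\ \ v_{-1}(h),\ \ v_\infty(h)\ \ge\ -\sqrt J-2.\tag{15}$$

Indeed, $e^{-\partial}h$ then has only middle monomials, and the light part of $h$ is $u^\alpha$.

The variables with $m_i<d_i/J$ contribute at most $1/2$ in absolute value to $x$. We delete them, and at the end multiply by their part of $u^\alpha$. If no variable remains, there is no light monomial and nothing to prove. So we may assume that $d_i/J\le m_i\le d_i$ for all $i$ and that $x(\alpha)<-\sqrt J-1$, provided we prove (15) with right side $-\sqrt J-1$. Now $m_{i'}/m_i\le J/R$ for $i'>i$, so the right side in Proposition 2 is $1+o(1)$.

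*Step 2: the conditions at three points are almost independent.* Let $H$ be the distribution function of $\sum_i(\xi_i-1/2)m_i/d_i$, for independent uniform $\xi_i$ on $I$. It is Lipschitz with constant $J$. The coupling $\alpha_i=\lfloor(m_i+1)\xi_i\rfloor$ shows that the proportion of monomials with $x<y$ is $H(y)+o(1)$, uniformly in $y$ and in the $m_i$. By symmetry and Chebyshev's inequality, $\pi=H(-\sqrt J)\le1/24$.

Put

$$\mathcal U=\{f\in\mathcal V:v_{-1}(f),v_\infty(f)\ge-\sqrt J\},\qquad \mathcal U_0=\{f\in\mathcal U:v_0(f)\ge-\sqrt J\}.$$

Counting linear conditions gives $\dim\mathcal U\ge(1-2\pi-o(1))\dim\mathcal V$.

Whenever $\dim\mathcal U_0$ exceeds the number of monomials with $x<y$, there is a nonzero $f\in\mathcal U_0$ with $v_1(f)\ge y$. Proposition 2, with $a_i=1/d_i$ and the diagonal points $-1,0,1,\infty$, then gives $3\pi+H(y)\le1+o(1)$. Since $H$ is continuous and $3\pi<1$, it follows that

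$$\dim\mathcal U_0\le(1-3\pi+o(1))\dim\mathcal V.$$

Let $\mathcal J$ be the span of the monomials with $x<-\sqrt J$. Its dimension is $(\pi+o(1))\dim\mathcal V$. The truncation map $\mathcal U\to\mathcal J$ has kernel $\mathcal U_0$. Its image therefore has codimension $o(1)\dim\mathcal V$ in $\mathcal J$, uniformly in the $m_i$.

*Step 3: reaching a given monomial.* For each $i$, choose a set $E_i\subset\{0,\dots,m_i\}$ of $\lfloor m_i/(2J)\rfloor+1$ consecutive integers containing $\alpha_i$. The function $x$ varies by at most $1/2$ on the box $\prod E_i$. The monomials of this box thus span a subspace of $\mathcal J$, of dimension at least $(2J)^{-J}\dim\mathcal V$.

For large $R$, Step 2 provides $f\in\mathcal U$ whose truncation is nonzero and supported on the box. Let $u^{\alpha'}$ occur in this truncation, write $\partial_i=\partial/\partial u_i$, and apply to $f$ the operator

$$\prod_i\ \prod_{a\in E_i,\ a\ne\alpha_i'}(u_i\partial_i-a).$$

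It acts diagonally on monomials. It removes all monomials of the box except $u^{\alpha'}$, whose coefficient stays nonzero. It lowers $v_{-1}$ by at most $1/2$.

Next, for each $i$, apply $\partial_i$ or $u_i^2\partial_i-m_iu_i$ a total of $|\alpha_i-\alpha_i'|$ times, so as to turn $u^{\alpha'}$ into a nonzero multiple of $u^\alpha$. Each application preserves $\mathcal V$ and lowers each of $v_0,v_{-1},v_\infty$ by at most $1/d_i$. The total loss is at most $1/2$. After normalization we obtain (15) with right side $-\sqrt J-1$. $\square$

**Proof of Theorem 3.** Since $2\beta>2s+1+2\beta_1$, Theorem 2 gives

$$\varrho_d\ge r_1=\frac{ds}{2s+1+2\beta_1+2(d-1)\beta}>\frac s{2\beta}.$$

The assertion for the identity link follows from Theorem 1 with $D=1$.

For each of the other four links, $\mu$ is real analytic. There is also a function $c(u)>0$ such that

$$c(u)^{k-1}\mu^{(k)}(u)/\mu'(u)\to1\qquad\text{as }u\to-\infty,\quad k\ge1.\tag{16}$$

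One takes $c(u)=1/|u|$ for the probit link and $c(u)=1$ for the others.

Fix $J$, and take $\Omega$ from Lemma 6. A light set is never a middle set, so the nonzero entries of $\Gamma(u)$ involve only derivatives of order at least one. By (16),

$$c(u)^{|B|-|A|-1}\Gamma_{AB}(u)/\mu'(u)\to\mathbf 1\{A\subset B\}.$$

This normalization only rescales rows and columns. Hence a minor of $\Gamma(u)$ that uses all rows is nonzero for some $u$. Being analytic, it is nonzero at some $u_0\in(-1,1)$. In particular, the required size of $L$ does not depend on $J$.

For every $d>|\Omega|$, Proposition 1 now gives

$$\varrho_d\le\frac{s(t'+1)}{2s(t'+1)+1+2\beta_1+2(\beta-s)t}.$$

As $J\to\infty$ we have $t\to\infty$ and $t'/t\to1$, so the right side tends to $s/(2\beta)$. $\square$
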